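\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\spn}{span}

\title{Trading stored gradients for precision in limited-memory methods\\
for minimizing a quadratic function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many Hessian-vector products are needed to minimize a quadratic
function of $n$ variables when $m$ vectors can be stored and each product has
a worst-case error of $2^{-b}$. The eigenvalues lie in $[1/\kappa,1]$, where
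$\kappa\ge n^4$, and the gradient is to be reduced by the factor $\kappa$. The
methods considered store linear combinations of the initial gradient and the
computed products. Work on scalars is not counted.

We give a deterministic method that terminates in $O(n)$ products if
$16\le m\le n$ and $mb\ge500\,n\log_2\kappa$. For $b\ge2\log_2\kappa$, this
condition on $mb$ is shown to be necessary up to a constant factor. A second
deterministic method works below this threshold, by letting gradients from
different parts of the spectrum share the same storage. With
$b=640\log_2\kappa$ and $200\log_2\kappa\le m\le n$, it needs
$n\exp(O(\sqrt{n/m}\,\log(2n/m)))$ products. A lower bound shows that this
exponent is optimal up to the logarithmic factor as long as
$n/m\le\log_2^2\kappa$.

\medskip\noindent
\textbf{Keywords:} limited-memory method, method of conjugate gradients,
reduced-Hessian method, finite precision, quadratic termination.
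\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}
\min_{x\in\mathbb R^n}\ \tfrac12x^THx+c^Tx, \tag{QP}\label{QP}
\end{equation}
where $H$ is symmetric positive definite and is accessed through products
with vectors. In exact arithmetic, the method of conjugate gradients (CG)
\cite{HS} solves \eqref{QP} in at most $n$ steps while storing a few vectors.
With exact linesearch, the BFGS method and its limited-memory version
\cite{Noc} generate the same iterates, so the extra vectors that they store
bring no gain.

The situation is different in finite precision. Ek and Forsgren \cite{EF}
constructed a large class of limited-memory quasi-Newton methods that agree
with CG in exact arithmetic, with the aim of finding methods that are cheaper
than BFGS and less sensitive to rounding errors than CG. In their
experiments, BFGS stays close to exact CG, CG itself is delayed, and the
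limited-memory methods improve as more vectors are stored; see also
\cite{BCDMO}. This leads to the question addressed here. What is the best
that can be done with $m$ stored vectors and $b$ bits of precision?

Let the eigenvalues of $H$ lie in $[1/\kappa,1]$, where $\kappa=2^L\ge n^4$
and $n\ge16$. Let $T$ be the least number of products with which a method can
guarantee to reduce the gradient by the factor $\kappa$. The minimum is taken
over methods that store $m$ linear combinations of $c$ and the computed
products, and the errors are worst-case. Section~\ref{sec:bg} gives the
definitions. The answer is governed by the ratio
\begin{equation}\label{K}
K=\frac{nL}{mb}
\end{equation}
of the size of an $n\times n$ matrix with $L$-bit entries to the number of
bits in the stored vectors. With $C$ an absolute constant, we prove that
\begin{align}
T&\le42n
 &&\text{if }16\le m\le n\text{ and }K\le1/500,\label{r1}\\
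T&\le n\,(2n/m)^{C(1+\sqrt K)}
 &&\text{if }200L\le m\le n\text{ and }b\ge640L,\label{r2}\\
T&\ge\tfrac1{20}\,n\,2^{\min\{\sqrt K/9,\,L/120\}}
 &&\text{if }b\ge2L.\label{r3}
\end{align}
By \eqref{r1} and \eqref{r3}, termination in $O(n)$ products depends on $m$
and $b$ only through their product. The main result is \eqref{r2}, which
applies when $mb$ is too small for such termination. For $b=640L$, it shows
together with \eqref{r3} that dividing the memory by $K$ multiplies the
number of products by $\exp(K^{1/2+o(1)})$, until a power of $\kappa$ is
reached. The upper bounds are attained by deterministic methods that need no
assumption on gaps or multiplicities of the eigenvalues. The results are
theoretical: the constants are large, work on scalars is not counted, and a
factor $\log(2n/m)$ separates the exponents in \eqref{r2} and \eqref{r3}.

The delay of CG was explained by Greenbaum \cite{Gre}, who showed that a run
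in finite precision behaves like an exact run on a larger matrix whose
eigenvalues lie in small intervals around those of $H$. Musco, Musco and
Sidford \cite{MMS} placed such intervals on geometric scales and proved that
a residual polynomial that is small on them may need degree
$\Omega(\kappa^{1/5})$. They point out that this is not a lower bound for
algorithms. Our proof of \eqref{r3} uses both ideas, together with a resisting
oracle in the manner of Nemirovski and Yudin \cite{NY}. The lower bounds in
\cite{NY,DEM,Sha} allow unlimited memory and therefore never exceed $n$.
Tradeoffs between memory and oracle calls for nonsmooth convex problems are
given in \cite{MSSV,MNS}, and the precision needed by Krylov methods is
discussed in \cite{Ams,Sin}.

The classical remedies for the delay, selective and partial
reorthogonalization \cite{PS,Sim}, keep all the Lanczos vectors. We instead
use a reduced-Hessian step \cite{GL,EF} whose basis is mostly implicit.
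Representing a Krylov basis by every $q$th vector was proposed by Neuenhofen
\cite{Neu} for subspace recycling. Implicit block Krylov bases with block
Hankel Gram matrices are used by Eberly et al.\ \cite{EGGSV}, and in finite
precision by Peng and Vempala \cite{PV} and Nie \cite{Nie}. The last two
works are the closest to \eqref{r1}. They start from a random block, separate
the eigenvalues by a random perturbation, and use a word length that grows at
least linearly with the depth $n/m$ of the Krylov space. In contrast,
\eqref{r1} is obtained from gradients alone, and \eqref{r2} holds at a word
length that does not grow with $n/m$. Recursion over spectral scales or over
regularized systems appears in \cite{KMSSVY,DS}. The new ingredient in
\eqref{r2} is that different levels of the recursion keep their gradients in
the same vectors.

Section~\ref{sec:bg} specifies the methods and the errors.
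Section~\ref{sec:compact} describes the implicit basis and bounds the number
of gradients that it needs. The two methods are constructed in
Section~\ref{sec:methods}, and the lower bound is proved in
Section~\ref{sec:lower}. Section~\ref{sec:conc} lists what remains open. Two
technical proofs are placed in the Appendix.

\subsection{Notation}
Logarithms are to base two, and $\|\cdot\|$ is the Euclidean norm or the
induced matrix norm. For a polynomial $\pi$, $\|\pi\|$ and $\|\pi\|_1$ are the
Euclidean norm and the $1$-norm of its vector of monomial coefficients.
Eigenvalues are counted with multiplicity. The letter $C$ and the symbol
$O(\cdot)$ refer to absolute constants.

\section{Background}\label{sec:bg}

Throughout, $n\ge16$ and $L$ are integers, and
\begin{equation}\label{standing}
\kappa=2^L\ge n^4,\qquad \kappa^{-1}I\preceq H\preceq I,\qquad \|c\|=1 .
\end{equation}
A vector $x$ \emph{solves} \eqref{QP} if $\|Hx+c\|\le1/\kappa$. The number
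$\kappa$ is known to the method. It is only a bound on the condition number,
so the upper bounds apply to any scaled problem and any tolerance once
$\kappa$ is taken large enough. If a fixed preconditioner is used, $H$ and $c$
refer to the preconditioned problem.

\subsection{Background on finite precision}
Let $u=2^{-b}$. A \emph{product} with $v$ returns a vector $z$ such that
\begin{equation}\label{oracle}
\|z-Hv\|\le u\|v\| .
\end{equation}
Nothing else is assumed about the error, which may change if the product is
repeated. This is the usual normwise hypothesis in the error analysis of
Krylov methods \cite{Gre,MMS}.

In the lower bound, all other operations are exact. The upper bounds hold
both in that case and when all other operations are performed in
floating-point arithmetic with unit roundoff $u$, barring overflow and
underflow.

\subsection{Background on limited-memory methods}

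\begin{definition}\label{def:method}
A \emph{method with memory $m$} generates subspaces $\mathcal S_t$ of dimension
at most $m$, starting from $\mathcal S_0=\spn\{c\}$. At step $t$ it selects
$v\in\mathcal S_t$, receives $z$ satisfying \eqref{oracle}, and selects
$\mathcal S_{t+1}\subseteq\mathcal S_t+\spn\{z\}$. It returns a vector in the
last subspace. The selections may depend in any way on $H$, $c$, the earlier
steps and random numbers.

We denote by $T=T(n,\kappa,m,b)$ the least number of products with which such
a method solves every problem \eqref{standing}, for all errors allowed by
\eqref{oracle}.
\end{definition}

With a suitable $m$, the definition covers CG, L-BFGS and the methods of
\cite{EF}, when started from $x=0$ and a multiple of the identity. It also
covers restarted and truncated Krylov methods and deflation by computed Ritz
vectors. It does not cover methods that operate on the coordinates of the
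vectors, such as the modular linear-space solver in \cite{LNY}, or methods
that draw random vectors.

\section{A compact representation of the search space}\label{sec:compact}

In this section we solve systems with a symmetric $n\times n$ matrix $A$ over
a space in which each stored gradient accounts for $2q$ basis vectors. Let
$w$ and $q$ be positive integers, and assume that
\begin{equation}\label{Ahyp}
2^{-w}I\preceq A\preceq I,\qquad \sigma:=2^{wq}\ge\kappa .
\end{equation}
Then $\sigma\ge2^{16}$ and $n,q\le\sigma^{1/4}$. These inequalities are used
freely to absorb constants. Put $\theta=\sigma^{-17}$.

We also fix a filter $F=\varphi(A)$, where $\varphi$ is a polynomial with
\begin{equation}\label{Fhyp}
\deg\varphi\le2q,\qquad \|F\|\le1,\qquad |\varphi(0)|\ge\sigma^{-1},\qquad
\|\varphi\|_1\le\sigma^3|\varphi(0)| .
\end{equation}
Let $n_F$ be the number of eigenvalues of $F$ of modulus greater than
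$\sigma^{-9}$. The first method uses $A=H$ and $F=I$, and the reader may keep
this case in mind.

Suppose that vectors $g_1,\dots,g_k$, called \emph{checkpoints}, have been
collected. Initially $k=0$. Let $W$ be the matrix with columns
\[
F^2A^jg_i,\qquad i=1,\dots,k,\quad j=1,\dots,2q .
\]
Algorithm~\ref{alg:sweep} either solves $Az=r$ approximately or produces a new
checkpoint.

\begin{algorithm}[H]
\caption{A sweep for $Az=r$, where $\|r\|\le1$.}\label{alg:sweep}
\begin{enumerate}
\item Let $y$ minimize $\|r-Wy\|^2+\theta^2\|y\|^2$. Set
 $z_0=\sum_{i,j}y_{ij}F^2A^{j-1}g_i$ and $g=r-Az_0$.
\item Let $\pi$ minimize $\|\pi(A)g\|^2+\theta^2\|\pi\|^2$ subject to
 $\pi(0)=1$ and $\deg\pi\le3q$.
\item If the minimum in step 2 is at most $\sigma^{-2}/2$, the sweep
 \emph{succeeds}. Write $\pi(t)=1-t\chi(t)$ and return $z=z_0+\chi(A)g$.
 Otherwise the sweep \emph{fails}, and $g_{k+1}=g$ is a new checkpoint.
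\end{enumerate}
\end{algorithm}

The matrix $W$ is never formed. The checkpoint $g_i$ is accessed only through
a stored vector $s_i$ which, whenever it is read, satisfies
\begin{equation}\label{store}
\|s_i\|\le\sigma,\qquad \|Fs_i-F^2g_i\|\le\sigma^{-100}.
\end{equation}
One possible choice is $s_i=Fg_i$. The freedom to add vectors that are almost
annihilated by $F$ is exploited in Section~\ref{sec:share}.

The entries of $W^Tr$ are computed as $s_i^TA^jFr$, $j\le2q$. The entries of
$W^TW$ are computed as $s_i^TA^jF^2s_{i'}$, $j\le4q$, when the later of the
two checkpoints is stored, and these $O(k^2q)$ numbers are kept. Step 2 uses
the numbers $g^TA^jg$, $j\le6q$. The vectors
$z_0=F\sum_jA^{j-1}\sum_iy_{ij}s_i$ and $\chi(A)g$ are formed by Horner's rule.
The two systems of normal equations are solved by Richardson's iteration,
which needs $O(kq+q)$ further scalars.

Consequently a sweep, including the storing of a checkpoint, takes at most
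$14q$ products with $A$ and five products with $F$. It uses at most eight
vectors besides the $s_i$. These counts do not depend on $k$.

\begin{lemma}\label{lem:sweep}
Consider a sweep with $kq\le2n$ and $\|g_i\|\le2$, $i=1,\dots,k$. Assume
\eqref{Ahyp}--\eqref{store}, that the unit roundoff is at most $\sigma^{-100}$,
and that products of $A$ and $F$ with a vector $v$ have errors at most
$\sigma^{-100}\|v\|$. If the sweep succeeds, then $\|r-Az\|\le\sigma^{-1}$. If
it fails, then $\|g_{k+1}\|\le2$ and
\begin{align}
|g_{k+1}^TF^2A^jg_i|&\le2\theta,
 && i=1,\dots,k,\quad j=1,\dots,2q,\label{orth}\\
\|\pi(A)g_{k+1}\|^2+\theta^2\|\pi\|^2&\ge\sigma^{-2}/4
 &&\text{whenever }\pi(0)=1,\ \deg\pi\le3q.\label{hard}
\end{align}
\end{lemma}

The proof is given in the Appendix. Inequality \eqref{orth} implies that the
filtered Krylov spaces of depth $q$ generated by different checkpoints are
nearly orthogonal. Inequality \eqref{hard} prevents each of them from being
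nearly degenerate. This bounds the number of checkpoints.

\begin{proposition}\label{prop:count}
Consider any sequence of sweeps with the same $A$ and $F$, starting from
$k=0$, in which the right-hand sides may vary. Assume
\eqref{Ahyp}--\eqref{store} and the error bounds of Lemma~\ref{lem:sweep}.
Then the number of checkpoints always satisfies $kq\le2n_F$.
\end{proposition}

\begin{proof}
Suppose not, and consider the first $k$ with $kq>2n_F$. Then
Lemma~\ref{lem:sweep} applies to all the sweeps that produced
$g_1,\dots,g_k$. Moreover $kq\le2n+q$, so that $4kq\le\sigma/2$. Define
\[
V_i=\begin{pmatrix}FAg_i&\cdots&FA^qg_i\end{pmatrix},\qquad
V=\begin{pmatrix}V_1&\cdots&V_k\end{pmatrix},\qquad
\Gamma=\sigma^{-16}I+V^TV .
\]
We estimate $\det\Gamma$ from both sides.

By \eqref{orth}, the entries of $V_{i'}^TV_i$, $i'\ne i$, are at most $2\theta$
in modulus. The off-diagonal blocks of $\Gamma$ thus form a matrix of norm at
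most $2\theta kq\le\eta$, where $\eta=\sigma^{-16}/2$. Hence
\[
\det\Gamma\ge\prod_{i=1}^k\det(\eta I+V_i^TV_i).
\]
The $i$th factor is the Gram determinant of the columns of $V_i$ stacked on
$\sqrt\eta\,I$. It is the product, over $j=1,\dots,q$, of the squared distance
from column $j$ to the span of the later columns. This squared distance equals
\begin{equation}\label{dist}
\|FA^j\pi(A)g_i\|^2+\eta\|\pi\|^2
\end{equation}
for some $\pi$ with $\pi(0)=1$ and $\deg\pi\le q-j$.

Let $\tilde\pi=\varphi\pi/\varphi(0)$. Then $\tilde\pi(0)=1$,
$\deg\tilde\pi\le3q$ and $\|\tilde\pi\|\le\sigma^3\|\pi\|$. Since
$A^j\succeq\sigma^{-1}I$ and $|\varphi(0)|\ge\sigma^{-1}$, it follows from
\eqref{hard} that \eqref{dist} is at least
\[
\sigma^{-4}\|\tilde\pi(A)g_i\|^2+\sigma^{-23}\|\tilde\pi\|^2
\ge\sigma^{-4}\left(\|\tilde\pi(A)g_i\|^2+\theta^2\|\tilde\pi\|^2\right)
\ge\sigma^{-7}.
\]
Thus $\det\Gamma\ge\sigma^{-7kq}$.

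The columns of $V$ have norm at most $2$, so every eigenvalue of $\Gamma$ is
at most $\sigma$. Let $P$ be the spectral projector of $F$ for the $n_F$
eigenvalues of modulus greater than $\sigma^{-9}$. Then $V^TPV$ has rank at
most $n_F$, and $\|V^T(I-P)V\|\le4kq\sigma^{-18}\le\sigma^{-17}$. Hence all but
at most $n_F$ eigenvalues of $\Gamma$ are at most $\sigma^{-15}$. We obtain
\[
\sigma^{-7kq}\le\det\Gamma\le\sigma^{\,n_F-15(kq-n_F)} .
\]
This gives $kq\le2n_F$, a contradiction.
\end{proof}

Note that $W$ may be arbitrarily ill-conditioned. The regularization makes
this harmless, and the precision required does not grow with the number of
sweeps.

\section{Limited-memory methods}\label{sec:methods}

\subsection{Termination in a linear number of products}

\begin{theorem}\label{thm:linear}
Assume \eqref{standing}, $16\le m\le n$ and $mb\ge500nL$. There is a
deterministic method with memory $m$ that solves \eqref{QP} in at most $42n$
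products. It computes its coefficients from inner products and stores $O(mn)$
scalars.
\end{theorem}

\begin{proof}
Take $A=H$, $F=I$, $w=L$, $q=\lceil4n/m\rceil$ and $s_i=g_i$. Then
$q\le5n/m\le n$, so $b\ge100qL$ and $u\le\sigma^{-100}$. Repeat
Algorithm~\ref{alg:sweep} with $r=c$ until it succeeds, and return $x=-z$.

By Proposition~\ref{prop:count}, at most $2n/q\le m/2$ sweeps fail. Hence at
most $m/2+8\le m$ vectors and $O(k^2q+q)=O(mn)$ scalars are stored. The number
of products is at most $14q(2n/q+1)\le42n$. Finally,
$\|Hx+c\|\le\sigma^{-1}\le\kappa^{-1}$ by Lemma~\ref{lem:sweep}.
\end{proof}

The checkpoints of this method are gradients of the objective function in
\eqref{QP}. With exact arithmetic and $\theta=0$, they are the gradients of the
minimum residual method at iterations $0,2q,4q,\dots$. The method thus keeps
an evenly spaced sample of its history. L-BFGS keeps the most recent part of
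the history, and the methods tested in \cite{EF} keep mainly the earliest
part.

\subsection{A sequence of shifted systems}\label{sec:shift}

The depth $q$ in Theorem~\ref{thm:linear} is of order $b/L$, because $A$ has
condition number up to $2^L$. A larger depth becomes possible if \eqref{QP} is
approached through a sequence of systems, each preconditioned by the previous
one.

Let $\Lambda$ be the least power of two with $\Lambda\ge2L+2$, so that
$\Lambda\le5L$. Let $\beta$ be a power of two with $\Lambda\le\beta\le b/128$,
and put $\sigma=2^\beta$. Then $u\le\sigma^{-128}$ and
$\Lambda\le\sigma^{1/4}$. For $0<\tau\le1$, define
\[
H_\tau=H+\tau(I-H),\qquad Y_\tau=HH_\tau^{-1}.
\]
We have $\kappa^{-1}I\preceq H_\tau\preceq I$, $0\preceq Y_\tau\preceq I$ and
$H_1=I$. A \emph{solver for $\tau$} is a procedure that, given $v$, returns $x$
with
\[
\|H_\tau x-v\|\le\sigma^{-102}\|v\| .
\]
Returning $x=v$ is a solver for $1$. A solver for $2^{-\Lambda}$, applied to
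$v=-c$, solves \eqref{QP}, since then $\|x\|\le2\kappa$ and
$\|Hx+c\|\le\sigma^{-102}+2^{-\Lambda}\|x\|\le1/\kappa$.

A \emph{level} is an interval $\ell=[a,a+w]\subseteq[0,\Lambda]$ whose width
$w\ge1$ is a power of two that divides $a$. With $\tau=2^{-a}$,
$\tau'=2^{-a-w}$ and $q=\beta/w$, we associate with it the matrices
\begin{equation}\label{level}
A_\ell=H_{\tau'}H_\tau^{-1}=Y_\tau+2^{-w}(I-Y_\tau),\qquad
F_\ell=\big(Y_\tau(I-Y_\tau)\big)^q .
\end{equation}
Then \eqref{Ahyp} holds, and $F_\ell=\varphi(A_\ell)$ for
\[
\varphi(t)=\left(\frac{(t-2^{-w})(1-t)}{(1-2^{-w})^2}\right)^q .
\]
Here $|\varphi(0)|\ge2^{-wq}$ and
$\|\varphi\|_1/|\varphi(0)|=(2+2^{w+1})^q\le\sigma^3$, so \eqref{Fhyp} holds as
well. We write $n_\ell$ for $n_{F_\ell}$. Each level has its own checkpoints,
which it keeps from one call to the next.

\begin{algorithm}[H]
\caption{A solver for $\tau'$ from a solver for $\tau$.}\label{alg:solve}
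Set $x=0$. Repeat the following $120$ times, and return $x$.
\begin{enumerate}
\item Compute $r=v-H_{\tau'}x$. If $r=0$, return $x$.
\item Scale $r$ by a power of two to a norm in $[\frac13,1]$. Repeat
 Algorithm~\ref{alg:sweep} with $A_\ell$ and $F_\ell$ until it succeeds, and
 undo the scaling of the result $z$.
\item Apply the solver for $\tau$ to $z$, and add the result to $x$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:solve}
Given a solver for $\tau$, products of $A_\ell$ and $F_\ell$ with a vector $v$
can be computed with errors at most $\sigma^{-101}\|v\|$. They take $1$ and
$2q$ calls to the solver respectively, and equally many products with $H$. If
the stored vectors of $\ell$ satisfy \eqref{store}, then
Algorithm~\ref{alg:solve} is a solver for $\tau'$. If in addition $w=1$, then
no sweep fails.
\end{lemma}

\begin{proof}
If the solver returns $x$ for $v$, then $Hx-Y_\tau v=Y_\tau(H_\tau x-v)$ and
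$\|x\|\le2\kappa\|v\|$. Hence $Y_\tau v$ and $(I-Y_\tau)v$ are obtained with
errors at most $3\sigma^{-102}\|v\|$. Both matrices have norm at most one, so
the first claim follows from \eqref{level}.

By Proposition~\ref{prop:count}, step 2 ends. By Lemma~\ref{lem:sweep}, it
gives $\|r-A_\ell z\|\le3\|r\|/\sigma$, and hence $\|z\|\le2\sigma\|r\|$. The
correction $p$ computed in step 3 satisfies
\[
\|H_{\tau'}p-A_\ell z\|=\|A_\ell(H_\tau p-z)\|\le2\sigma^{-101}\|r\| .
\]
Let $e=\|v-H_{\tau'}x\|$. As long as $e\le\|v\|$ we have
$\|x\|\le2\kappa\|v\|$, so the errors in forming $r$ and updating $x$ are at
most $\sigma^4u\|v\|$. One repetition therefore replaces $e$ by at most
$4e/\sigma+\sigma^{-120}\|v\|$. Since $4/\sigma\le\sigma^{-7/8}$, we have
$e\le\sigma^{-102}\|v\|$ after $120$ repetitions.

If $w=1$, then $\pi(t)=(1-t)^{2q}$ satisfies $\|\pi(A_\ell)\|\le\sigma^{-2}$
and $\|\pi\|\le\sigma^2$. Thus \eqref{hard} cannot hold.
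\end{proof}

The residual in step 1 is computed with $H$ itself. For this reason the new
solver is as accurate as the old one, and the precision required does not
depend on the number of levels.

\subsection{Sharing the storage}\label{sec:share}

If every level had separate storage, our bounds would call for a number of
levels of order $K$. The next lemma makes it possible to reduce this number to
order $\sqrt K$. It shows that the filters of distant levels act on
essentially disjoint parts of the spectrum.

\begin{lemma}\label{lem:share}
Consider the levels of a fixed width $w$. Their numbers $n_\ell$ sum to at
most $18n$. If the left endpoints of two of them, $\ell_1$ and $\ell_2$, differ
by at least $128w$, then $\|F_{\ell_1}F_{\ell_2}\|\le\sigma^{-128}$.
\end{lemma}

\begin{proof}
Let $\lambda$ be an eigenvalue of $H$. If $\lambda=1$, the corresponding
eigenvalue of every $F_\ell$ is zero. Otherwise put
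$\hat\lambda=\lambda/(1-\lambda)$. The corresponding eigenvalue of $Y_\tau$ is
$y_\tau=\hat\lambda/(\hat\lambda+\tau)$, so that
\[
y_\tau\le\hat\lambda/\tau,\qquad 1-y_\tau\le\tau/\hat\lambda .
\]
For $\tau=2^{-a}$, the inequality $(y_\tau(1-y_\tau))^q>\sigma^{-9}$ therefore
requires $|a+\log\hat\lambda|<9w$. At most $18$ multiples $a$ of $w$ satisfy
this. If $\tau_2\le2^{-128w}\tau_1$, then
$y_{\tau_1}(1-y_{\tau_2})\le2^{-128w}$, which gives the second claim.
\end{proof}

Define the \emph{class} of the level $[a,a+w]$ to be the pair
$(w,\ a/w\bmod128)$. All levels of one class use the same vectors
$s_1,s_2,\dots$, which are initially zero. When a level $\ell$ obtains its
$i$th checkpoint $g_i$, it performs the update
\begin{equation}\label{add}
s_i\leftarrow s_i+F_\ell\,g_i .
\end{equation}
Thus $s_i$ is a sum of at most $\Lambda$ terms, one for each level that has
contributed. Each term has norm at most $2$ and is added with an error of at
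most $3\sigma^{-101}$. By Lemma~\ref{lem:share}, every contributing level
$\ell$ has
\[
\|s_i\|\le3\Lambda\le\sigma,\qquad
\|F_\ell s_i-F_\ell^2g_i\|\le\Lambda(2\sigma^{-128}+3\sigma^{-101})
\le\sigma^{-100}.
\]
This is \eqref{store}. By induction over the operations of a run,
\eqref{store} and the conclusions of Lemma~\ref{lem:solve} hold at all levels
and at all times. The stored entries of $W^TW$ need not be recomputed when
another level changes $s_i$, since they approximate quantities that depend
only on the checkpoints.

\subsection{Construction of the method and complexity}

It remains to choose the levels. They must be narrow where the eigenvalues are
dense, and the spectrum is unknown. We therefore bisect a level whenever it
runs out of storage.

\begin{theorem}\label{thm:main}
Assume \eqref{standing}, $200L\le m\le n$ and $b\ge640L$, and let $K$ be given
by \eqref{K}. There is a deterministic method with memory $m$ that solves
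\eqref{QP} in at most
\[
n\,(2n/m)^{C(1+\sqrt K)}
\]
products. It computes its coefficients from inner products and stores $O(mn)$
scalars.
\end{theorem}

\begin{proof}
\emph{The method.} Put $m'=m/1000$. Let $\beta$ be the largest power of two
with $\beta\le b/128$ and $\beta\le n\Lambda/m'$. Then $\beta\ge\Lambda$, as
required in Section~\ref{sec:shift}. Put $K'=n\Lambda/(m'\beta)$. The choice of
$\beta$ gives $1\le K'=O(1+K)$. Let $J_0$ be the smaller of $\Lambda$ and the
least power of two that is at least $\sqrt{K'}$.

Partition $[0,\Lambda]$ into $J_0$ levels of equal width. A level obtained from
one of these by $d$ bisections is said to have generation $d$. It has
$q=q_02^d$, where
\[
1\le q_0=\beta J_0/\Lambda\le2n/m' .
\]
Each class of levels of generation $d$ is given
$m_d=\lfloor m'2^{-d/2}\rfloor$ shared vectors.

A \emph{run} nests Algorithm~\ref{alg:solve} along the current partition and
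applies the resulting solver for $2^{-\Lambda}$ to $-c$. Checkpoints are stored
by \eqref{add}. If a level of generation $d$ produces checkpoint number
$m_d+1$, the run is abandoned. That level is then bisected, all checkpoints are
erased, and a new run begins. Levels of width one are never bisected, by
Lemma~\ref{lem:solve}. Hence some run is completed, and it solves \eqref{QP}.

\emph{The number of levels.} If $J_0=\Lambda$, no bisection occurs. Otherwise
$K'\le J_0^2$. If a level $\ell$ of generation $d$ is bisected,
Proposition~\ref{prop:count} gives
\begin{equation}\label{split}
2n_\ell\ge(m_d+1)\,q_02^d\ge m'q_02^{d/2}.
\end{equation}
By Lemma~\ref{lem:share}, the number of such levels is at most
\[
\frac{36n}{m'q_0}\,2^{-d/2}=\frac{36K'}{J_0}\,2^{-d/2}\le36J_0\,2^{-d/2}.
\]
Since $\sum_{d\ge0}2^{-d/2}<3.5$, there are at most $126J_0$ bisections. The
number of runs and the number of levels in any run are therefore at most
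$J=127J_0=O(1+\sqrt K)$.

Inequality \eqref{split} also gives $q_02^d\le2n$ and $q_02^{d/2}\le2n/m'$ for
a bisected level. Hence every level that occurs has
$q\le Q:=\min\{4n,\,8(n/m')^2\}$.

\emph{Products.} Fix a run, and number its levels from left to right. Let $X_j$
be the number of calls to the solver provided by level $j$, and let $X_0$ be
the number of calls to the solver for $1$. The last solver is called once.
Level $j$ performs at most $120X_j$ successful sweeps and at most $m$ failed
ones. A sweep makes at most $14q+5\cdot2q$ calls to the preceding solver.
Including step 3 of Algorithm~\ref{alg:solve}, we obtain
\[
X_{j-1}\le25Q\,(120X_j+m).
\]
The right-hand side also bounds the number of products with $H$ made by level
$j$ itself. All runs together thus take at most $Jm(CQ)^{J+1}$ products. Since
$Q=O((n/m)^2)$, this is at most $n(2n/m)^{O(1+\sqrt K)}$.

\emph{Storage.} The number of shared vectors is at most
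$128\sum_dm_d\le m/2$. A run has at most $\Lambda\le5L$ levels, and each uses
fewer than $20$ work vectors. These account for at most $100L\le m/2$ vectors.

A level of generation $d$ with $k$ stored checkpoints keeps
$O(k^2q)=O(m_dn_\ell)$ entries of $W^TW$. By Lemma~\ref{lem:share}, their total
is $O(n\sum_dm_d)=O(mn)$. The remaining scalars number $O(n)$ for each level,
and hence $O(Ln)=O(mn)$ in all.
\end{proof}

\section{A lower bound}\label{sec:lower}

We now show that the dependence on $K$ is unavoidable. The first step shows
that errors of size $u$ can make an eigenvalue of multiplicity $m+2$ act like a
whole interval of eigenvalues, however long the method runs.

Suppose that $E_1,\dots,E_{n'}$ are mutually orthogonal subspaces of
$\mathbb R^n$, each of dimension $1$ or $m+2$, and that $H$ equals
$\mu_\alpha I$ on $E_\alpha$. Suppose that $c$ has a component of norm
$1/\sqrt{n'}$ in each of them. If $\dim E_\alpha=1$, let $\nu_\alpha$ be the
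unit point mass at $\mu_\alpha$. Otherwise let $\nu_\alpha$ be the arcsine
probability measure on $[\mu_\alpha-u,\mu_\alpha+u]$.

\begin{lemma}\label{lem:sim}
Assume \eqref{standing} and $b\ge2L$. For such a problem, the errors in
\eqref{oracle} can be chosen so that the following holds. If a method with
memory $m$ solves \eqref{QP} after $t$ products, then there is a polynomial $p$
with $p(0)=1$, $\deg p\le t+1$ and
\begin{equation}\label{small}
\int p^2\,d\nu_\alpha\le9n/\kappa^2,\qquad\alpha=1,\dots,n'.
\end{equation}
\end{lemma}

\begin{proof}
On $\bigoplus_\alpha L^2(\nu_\alpha)$, let $\hat H$ be multiplication by the
variable, let $\hat c$ be the constant $1/\sqrt{n'}$, and let $P_\alpha$ be the
projection on the summand $\alpha$. We maintain a subspace
$\hat{\mathcal S}_t$ of $\spn\{\hat c,\hat H\hat c,\dots,\hat H^t\hat c\}$ that
contains $\hat c$, together with linear isometries
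$U_\alpha:P_\alpha\hat{\mathcal S}_t\to E_\alpha$. The isometry
$U=\sum_\alpha U_\alpha P_\alpha$ is to map $\hat c$ to $c$ and
$\hat{\mathcal S}_t$ onto $\mathcal S_t+\spn\{c\}$. This is possible for $t=0$.

Let the method select $v=U\hat v$, and put
$\hat{\mathcal S}'=\hat{\mathcal S}_t+\spn\{\hat H\hat v\}$. Then
$\dim\hat{\mathcal S}'\le m+2$, and so
$\dim P_\alpha\hat{\mathcal S}'\le\dim E_\alpha$ for every $\alpha$. Extend
each $U_\alpha$ isometrically to $P_\alpha\hat{\mathcal S}'$, and return
$z=U\hat H\hat v$. This is allowed by \eqref{oracle}, because
\[
\|z-Hv\|^2=\sum_\alpha\|(\hat H-\mu_\alpha I)P_\alpha\hat v\|^2\le u^2\|v\|^2 .
\]
Once the method has selected $\mathcal S_{t+1}$, let $\hat{\mathcal S}_{t+1}$
be the preimage of $\mathcal S_{t+1}+\spn\{c\}$ in $\hat{\mathcal S}'$, and
restrict the $U_\alpha$ accordingly.

Suppose that the method returns a solution $x=U\hat x$ after $t$ products.
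Then $\|x\|\le2\kappa$, and one more extension gives
\[
\|\hat H\hat x+\hat c\|\le\|Hx+c\|+u\|x\|\le3/\kappa .
\]
Here $\hat H\hat x+\hat c=p(\hat H)\hat c$ with $p(0)=1$ and $\deg p\le t+1$.
Since $n'\le n$, \eqref{small} follows.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge16$, $\kappa=2^L\ge n^4$, $m\ge1$ and $b\ge2L$. There are a problem
\eqref{standing} and a rule for choosing the errors in \eqref{oracle} for which
every method with memory $m$ needs at least
\[
\tfrac1{20}\,n\,2^{\min\{\sqrt K/9,\ L/120\}}
\]
products to solve \eqref{QP}.
\end{theorem}

\begin{proof}
\emph{The problem.} Let $J=\lfloor\min\{\sqrt K/9,L/120\}\rfloor$ and
$N=\lfloor n/2\rfloor$. Give $H$ the simple eigenvalues $t_j=j^2/\kappa$,
$j=1,\dots,N$. If $J\ge1$, put
\[
\Delta=\frac L{6J}\ge20,\qquad R=2^\Delta,\qquad
h=\left\lceil\frac{2b}\Delta\right\rceil\le\frac{13bJ}L,\qquad
\rho_i=2t_NR^{2i+2}.
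\]
For $i=1,\dots,J$, let the $i$th \emph{group} consist of the eigenvalues
\[
R\rho_{i-1}(1+j/h),\qquad j=0,\dots,h-1,
\]
each of multiplicity $m+2$. The groups occupy at most
$39J^2mb/L=39J^2n/K\le n/2$ dimensions. Their eigenvalues are at most
$2R\rho_{J-1}\le n^2R^{3J}/\kappa\le1$. In the unused dimensions let $H=I$ and
$c=0$. Choose the remaining components of $c$, and the errors, as in
Lemma~\ref{lem:sim}.

Let $p$ be the polynomial given by that lemma. Summing over its complex roots
$\zeta$ with multiplicity, define
\[
D(\rho)=\sum_\zeta\log(1+\rho/|\zeta|).
\]
Then $|p|\le2^{D(\rho)}$ on the circle of radius $\rho$ about the origin.

\emph{The simple eigenvalues.} The Lagrange basis polynomials for
$t_1,\dots,t_N$ take values $\omega_j$ at the origin, where
\[
|\omega_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}
=\frac{2\,(N!)^2}{(N-j)!\,(N+j)!}\le2 .
\]
By \eqref{small}, $|p(t_j)|\le3\sqrt n/\kappa$. Hence the interpolation error
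at the origin satisfies
\begin{equation}\label{interp}
\Big|\,p(0)-\sum_{j}\omega_jp(t_j)\Big|\ge\tfrac12 .
\end{equation}
In particular, $\deg p\ge N\ge8$.

Now let $J\ge1$. By Hermite's formula, the interpolation error equals
\[
\frac1{2\pi\mathrm i}\oint_{|z|=\rho_0}\frac{p(z)}z
\prod_{j=1}^N\frac{-t_j}{z-t_j}\,dz ,
\]
whose modulus is at most $2^{D(\rho_0)}R^{-2N}$. Thus \eqref{interp} gives
$D(\rho_0)\ge2\Delta N-1\ge\Delta N$.

\emph{The groups.} Let $\nu$ be the average of the $h$ arcsine measures of the
$i$th group. By \eqref{small} and Jensen's inequality,
$\int\log|p|\,d\nu\le0$. Lemma~\ref{lem:pot} in the Appendix applies with
$\mu=R\rho_{i-1}$, since $\Delta\ge b/h+10$ and $u\le\kappa^{-2}\le\mu/(4h)$.
Summing it over the roots of $p$ gives
\[
D(\rho_i)\ge2D(\rho_{i-1}),\qquad i=1,\dots,J .
\]
Each root contributes at most $2\Delta$ to $D(\rho_J)-D(\rho_{J-1})$. Therefore
\[
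2\Delta\deg p\ge D(\rho_J)-D(\rho_{J-1})\ge D(\rho_{J-1})\ge2^{J-1}\Delta N .
\]

We have shown that $\deg p\ge2^{J-2}N$ for every $J\ge0$. The number of
products is at least $\deg p-1\ge\frac78\deg p$. Since $N\ge15n/32$, the result
follows.
\end{proof}

The upper and lower bounds can now be compared.

\begin{corollary}\label{cor}
Assume \eqref{standing}.
\begin{enumerate}
\item[(a)] Let $16\le m\le n$ and $b\ge2L$. If $K\le1/500$, then $T\le42n$.
 Conversely, if $T\le an$, where $a\ge1$ and $n>(20a)^{30}$, then
 $K\le81\log^2(20a)$.
\item[(b)] Let $200L\le m\le n$ and $b=640L$. Then
\[
C^{-1}\min\big\{\sqrt{n/m},\,L\big\}-C\ \le\ \log\frac Tn\ \le\
C\min\big\{\sqrt{n/m}\,\log(2n/m),\,L\big\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:linear} and~\ref{thm:lower}, because
$L/120>\log(20a)$. In part (b) we have $K=n/(640m)$, and
Theorems~\ref{thm:main} and~\ref{thm:lower} give everything except the upper
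bound $CL$. That bound is attained by the gradient method with unit steplength.
After $t$ steps its gradient has norm at most $(1-1/\kappa)^t+2u\kappa^2$, so
$t=2\kappa L$ suffices.
\end{proof}

As an example, let $\kappa$ be bounded by a fixed power of $n$, and let
$b=640L$. Then $n^{1+o(1)}$ products suffice whenever
$n/m=o((\log n/\log\log n)^2)$. On the other hand, $n^{1+\Omega(1)}$ products
are necessary if $n/m\ge\log^2n$.

\section{Conclusion}\label{sec:conc}

For the methods of Definition~\ref{def:method} and worst-case errors, stored
vectors and bits of precision are interchangeable as far as termination in
$O(n)$ products is concerned. In the range of Corollary~\ref{cor}(a), such
termination is possible precisely when $mb$ is at least of order
$n\log\kappa$. When the precision is a fixed large multiple of $\log\kappa$ and
the memory is reduced further, the number of products grows exponentially in
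roughly $\sqrt{n/m}$. This rate is attained by storing filtered gradients from
many spectral scales in the same vectors.

Three questions are left open. The first is whether the factor $\log(2n/m)$ can
be removed from the exponent in Theorem~\ref{thm:main}. It arises because a
sweep calls the preceding solver order $q$ times, and it is most significant
when $b$ is much larger than $L$. The second concerns the scalar work.
Richardson's iteration keeps the storage at $O(mn)$ but may take $2^{O(b)}$
operations, so a practical method would need a stable structured solver for the
normal equations. The third is whether the lower bound persists for random
errors or for a particular rounding rule. Theorem~\ref{thm:lower} only limits
what can be guaranteed from \eqref{oracle}.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}
\setcounter{equation}{0}

We first account for the rounding errors in a sweep.

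\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Put $\xi=\sigma^{-100}$. Let $y^*$ be the exact minimizer in step 1, and put
$g^*=r-Wy^*$. Comparison with $y=0$ gives $\|g^*\|\le1$ and
$\|y^*\|\le1/\theta$. The optimality condition $W^Tg^*=\theta^2y^*$ then gives
\begin{equation}\label{exactorth}
\|W^Tg^*\|\le\theta .
\end{equation}
Let $\pi^*$ be the exact minimizer in step 2 for the computed $g$. If
$\|g\|\le2$, comparison with $\pi=1$ gives $\|\pi^*\|\le3/\theta$. The
following estimates are applied first to step 1, which yields $\|g\|\le2$, and
then to step 2.

Every entry of the normal equations is an inner product involving vectors of
norm at most $\sigma$ and a chain of at most $6q+2$ products with $A$ or $F$.
These matrices have norm at most one, so the errors along a chain add up
without amplification. Together with \eqref{store}, this bounds the error in
each entry by $\sigma^3\xi$. The systems have order at most
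$\max\{4n,3q\}\le\sigma$. Their matrices and right-hand sides therefore have
errors at most $\sigma^4\xi$ in norm.

The exact matrices have eigenvalues in $[\theta^2,\sigma]$, and the exact
solutions have norm at most $3/\theta$. The errors in the data thus change the
solutions by at most $\sigma^5\xi\theta^{-3}=\sigma^{-44}$. Richardson's
iteration with steplength $1/(2\sigma)$ contracts by the factor
$1-\theta^2/(4\sigma)$, and its rounding error in one step is at most
$\sigma^2\xi/\theta$. After $\sigma^{40}$ steps from zero, its own error is
also at most $\sigma^{-44}$. Hence the computed $y$ and $\pi$ are within
$\sigma^{-43}$ of $y^*$ and $\pi^*$.

Horner's rule with coefficients of norm at most $4/\theta$ commits an error of
at most $\sigma^5\xi/\theta$. Evaluating the objective of step 2 from the
computed inner products commits an error of at most $\sigma^5\xi/\theta^2$. It
follows that each of the following quantities is at most $\sigma^{-40}$: the
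norms $\|g-g^*\|$ and $\|r-Az_0-g\|$, the error in forming $z_0+\chi(A)g$, and
the difference between the computed minimum in step 2 and the exact objective
value at either $\pi$ or $\pi^*$. In particular $\|g\|\le2$.

If the sweep succeeds, then $\|\pi(A)g\|\le0.8/\sigma$, and so
$\|r-Az\|\le\|\pi(A)g\|+2\sigma^{-40}\le1/\sigma$. If it fails, the exact
minimum in step 2 exceeds $\sigma^{-2}/4$, which is \eqref{hard}. The columns of
$W$ have norm at most $2$, so \eqref{orth} follows from \eqref{exactorth}.
\end{proof}

The last lemma bounds the contribution of a single root in the proof of
Theorem~\ref{thm:lower}. It uses the classical fact that the arcsine measure
$\nu_0$ of an interval of length $2u$ satisfies
$\int\log|t-\zeta|\,d\nu_0(t)\ge\log(u/2)$ for all complex $\zeta$; see
\cite{Ran}.

\begin{lemma}\label{lem:pot}
Let $0<\mu\le1$, let $h$ be a positive integer, and assume that
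$u=2^{-b}\le\mu/(4h)$. Let $\nu$ be the average of the arcsine measures on the
intervals with centers $\mu(1+j/h)$, $j=0,\dots,h-1$, and length $2u$. Let
$R=2^\Delta$, where $\Delta\ge b/h+10$. Then, for every complex $\zeta\ne0$,
\[
\log\Big(1+\frac{R\mu}{|\zeta|}\Big)-2\log\Big(1+\frac\mu{R|\zeta|}\Big)
+\int\log\Big|1-\frac t\zeta\Big|\,d\nu(t)\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
Put $s=\mu/|\zeta|$. The support of $\nu$ lies in $[3\mu/4,2\mu]$. In each of
three cases we bound the three terms from below.

If $s\ge4$, then $|1-t/\zeta|\ge3s/4-1\ge s/2$. The terms are at least
$\Delta+\log s$, $-2\log s$ and $\log s-1$, with sum $\Delta-1\ge0$.

If $s\le1/4$, concavity shows that the first term is at least
$4s\log(1+R/4)\ge4s(\Delta-2)$. The second is at least $-s$, and the third is
at least $\log(1-2s)\ge-4s$. The sum is nonnegative.

If $1/4<s<4$, the first two terms are at least $\Delta-2$ and $-2$. For the
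third we use $|1-t/\zeta|\ge|t-\zeta|/(4\mu)$, and order the intervals by the
distance from their centers to $\zeta$. The integral with respect to the
nearest arcsine measure is at least $\log(u/(8\mu))\ge-b-3$. For
$j=1,\dots,h-1$, the center of the $(j+1)$st interval is at distance at least
$j\mu/(2h)$ from $\zeta$, so all its points are at distance at least
$j\mu/(4h)$. Since $h!\ge(h/\mathrm e)^h$, the third term is at least
\[
\frac1h\Big(-b-3+\sum_{j=1}^{h-1}\log\frac j{16h}\Big)\ge-\frac bh-6 .
\]
The sum is at least $\Delta-b/h-10\ge0$.
\end{proof}

\end{document}
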